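\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}

\title{Second-order optimality conditions for bilevel programs\\ with a strongly stable lower level problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No-gap second-order conditions for bi-local solutions of a bilevel program are known when the lower level problem satisfies the Mangasarian--Fromovitz constraint qualification, the strong second-order sufficient condition and the constant rank condition. We remove the constant rank condition. Under an error bound for the upper level constraints, we prove that the modulus of quadratic growth is the least value of an explicit second-order expression over a finite-dimensional family of polynomial arcs. This family is defined by derivatives of the data at the reference point alone. For a Lipschitz error bound, the resulting necessary and sufficient conditions use eight derivatives of the lower level constraints, or four if the upper level constraints do not contain the lower level variable. Both numbers are optimal. We also show that, under the Mangasarian--Fromovitz condition, the strong second-order condition cannot be weakened: without it, even the full Taylor series of the data do not decide optimality. When the constant rank condition does hold, we express the modulus by Lagrange multipliers.
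\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.} 90C26, 90C31, 90C46

\noindent{\bf Keywords:} Bilevel programs, bi-local solutions, second-order optimality conditions, strong stability, quadratic growth, curve selection.

\section{Introduction}
A bilevel program models Stackelberg's game between a leader and a follower: the leader optimizes in anticipation of the follower's optimal response. The theory and its applications are surveyed in \cite{Dempe}. We study the problem
\[
(BP)\qquad \min\ F(x,y)\quad{\rm s.t.}\quad H(x,y)=0,\quad G(x,y)\le0,\quad y\in S(x),
\]
in which $x\in\R^n$, $y\in\R^m$, and $S(x)$ is the set of minimizers of
\[
(P_x)\qquad \min_y\ f(x,y)\quad{\rm s.t.}\quad y\in Y(x):=\{y:h(x,y)=0,\ g(x,y)\le0\}.
\]
The mappings $H,G,h,g$ have $p,q,r,s$ components, respectively.

Two single-level problems are usually attached to (BP). If $(P_x)$ has a locally unique solution $y(x)$, substitution gives
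\[
(SP)\qquad \min_x\ F(x,y(x))\quad{\rm s.t.}\quad H(x,y(x))=0,\quad G(x,y(x))\le0 .
\]
Alternatively, put $z=(x,y)$, $\nu=(\mu,\xi)$, $u=(z,\nu)$ and
\[
\cL(u):=f(z)+\mu^Th(z)+\xi^Tg(z),\qquad R(u):=\big(h(z),\max\{g(z),-\xi\}\big).
\]
Replacing $(P_x)$ by its Karush--Kuhn--Tucker (KKT) system gives
\[
(FP)\qquad \min_u\ F(z)\quad{\rm s.t.}\quad H(z)=0,\quad G(z)\le0,\quad \nabla_y\cL(u)=0,\quad R(u)=0 .
\]

Second-order conditions were derived through the solution mapping by Falk and Liu \cite{FL}, through the smooth pieces of the KKT system by Luo, Pang and Ralph \cite{LPR}, and through the value function by Mehlitz and Zemkoho \cite{MZ}. Our starting point is the paper of Liu, Xu and Zhang \cite{LXZ23}. They introduced bi-local solutions and proved necessary and sufficient conditions that contain no implicit object \cite[Theorems 4.5 and 4.6]{LXZ23}. Their hypothesis on the lower level is Jacobian uniqueness, which consists of the linear independence constraint qualification (LICQ), strict complementarity and the second-order sufficient condition (SOSC).

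The closest later result is due to the same authors \cite{LXZ25}. It gives no-gap conditions under metric subregularity of the constraints of (SP) and three assumptions on the lower level: the Mangasarian--Fromovitz constraint qualification (MFCQ), the strong second-order sufficient condition (SSOSC), and the constant rank constraint qualification (CRCQ). Those conditions use second-order directional derivatives of $y(\cdot)$, and are expressed through the data under LICQ. Benko, Gfrerer, Ye, Zhang and Zhou \cite{BGYZZ} treat generalized equation constraints. For bilevel programs their conditions use at most three derivatives of the lower level data, and the main assumption of their curvature analysis makes the multiplier locally unique.

MFCQ and SSOSC characterize the local minimizers that are strongly stable in the sense of Kojima \cite{Kojima}, and they suffice to define (SP). It is therefore natural to ask whether CRCQ can be dropped. The difficulty is that $y(\cdot)$ then need not be Lipschitz continuous \cite{Robinson}. Indeed, Lipschitz stability is not determined by any fixed number of derivatives \cite{KK}. We show that quadratic growth of the bilevel problem is nevertheless determined by finitely many. Our results are the following.
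\begin{itemize}
\item Under MFCQ, SSOSC and a H\"older error bound for (SP), we obtain necessary and sufficient second-order conditions with no gap, and an exact formula for the growth modulus (Theorems \ref{thm:nec} and \ref{thm:suf}). They are stated on polynomial arcs, whose order is at most singly exponential in the dimension.
\item If CRCQ and metric subregularity hold as well, the modulus has a Lagrange multiplier formula (Theorem \ref{thm:crcq}). It needs no LICQ, and it contains the conditions of \cite{LXZ23}.
\item The number of derivatives is optimal, and arcs of exponential order are unavoidable (Propositions \ref{prop:orders} and \ref{prop:arcs}). So neither Hessians of the Lagrangian of (FP) nor parabolas can give no-gap conditions without CRCQ.
\item Every polynomial program with a strict local minimizer that satisfies MFCQ but not SSOSC is the lower level, at $x^*$, of a bilevel program whose Taylor series do not decide optimality (Theorem \ref{thm:converse}).
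\end{itemize}
Under metric subregularity, the orders of the derivatives that enter are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Setting (MFCQ and SSOSC throughout) & $F$ & $G,H$ & $f$ & $g,h$\\
\midrule
CRCQ, as in \cite{LXZ23,LXZ25} & 2&2&3&3\\
no CRCQ, $G$ and $H$ independent of $y$ & 2&4&3&4\\
no CRCQ, general $G$ and $H$ & 2&4&5&8\\
\bottomrule
\end{tabular}
\end{center}

Several tools are borrowed. Testing optimality along parabolas and higher-order arcs is classical \cite{BZ,CGT}. Combining Taylor truncation with curve selection is an idea from the theory of sufficient jets \cite{Kuo}, and we use the quantitative curve selection lemma of Basu and Roy \cite{BR}. Pairs of problems with equal derivatives were used in \cite{KK,GM} to rule out pointwise stability criteria.

Section \ref{sec:2} fixes the solution concepts, and Section \ref{sec:3} collects the stability estimates for the lower level. Section \ref{sec:4} proves the optimality conditions and their sharpness. Section \ref{sec:5} contains concluding remarks.

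As for notation, $\|\cdot\|$ is the Euclidean norm, $\B_\delta(x)$ a closed ball, $d(x,D)$ the distance to $D$, $\Pi_D$ the projection onto $D$, and $\cJ_y$ the Jacobian in $y$. Maxima of vectors are componentwise. The letter $C$ denotes a positive constant that may change from line to line. The upper level residual is $\rho(z):=\|H(z)\|+\|\max\{G(z),0\}\|$. The reference point $z^*=(x^*,y^*)$ always satisfies $\rho(z^*)=0$ and $y^*\in Y(x^*)$.

\section{Solution concepts}\label{sec:2}
If $(P_x)$ is not convex, derivatives at one point cannot tell whether $y\in S(x)$. One therefore works with
\[
S_\varepsilon(x):=\argmin\{f(x,y):y\in Y(x)\cap\B_\varepsilon(y^*)\}.
\]
The next notion, from \cite{LXZ23}, extends the local minimax points of \cite{JNJ}. We require $\eta$ to be positive, since $\eta\equiv0$ would remove the lower level objective from the definition.

\begin{definition}
The point $z^*$ is a \emph{bi-local solution} of (BP) if there are $\delta_0>0$ and $\eta:(0,\delta_0]\to(0,\infty)$, with $\eta(\delta)\to0$ as $\delta\to0$, that have the following property. For each $\delta\in(0,\delta_0]$ we have $y^*\in S_{\eta(\delta)}(x^*)$, and $F(z^*)\le F(x,y)$ whenever $x\in\B_\delta(x^*)$, $y\in S_{\eta(\delta)}(x)$ and $\rho(x,y)=0$.
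\end{definition}

Call the lower level \emph{locally single-valued} if, for some $\varepsilon>0$ and some closed ball $X$ around $x^*$, we have $S_\varepsilon(x)=\{y(x)\}$ on $X$, with $y(\cdot)$ continuous and $y(x^*)=y^*$. Problem (SP) always refers to this mapping. Its feasible set is $\Omega:=\{x\in X:\rho(x,y(x))=0\}$.

\begin{lemma}\label{lem:biloc}
If the lower level is locally single-valued, then $z^*$ is a bi-local solution if and only if $x^*$ is a local solution of (SP).
\end{lemma}
\begin{proof}
If $\|y(x)-y^*\|\le\eta\le\varepsilon$, then $S_\eta(x)=\{y(x)\}$. For a bi-local solution, fix $\delta$ with $\eta(\delta)\le\varepsilon$. Then $y(x)\in S_{\eta(\delta)}(x)$ for all $x$ near $x^*$, so $x^*$ solves (SP) locally. For the converse, take $\delta_0$ small and $\eta(\delta):=\delta+\max_{x\in\B_\delta(x^*)}\|y(x)-y^*\|$.
\end{proof}

In this situation define the \emph{growth modulus}
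\[
\kappa:=\liminf_{x\to x^*,\ x\in\Omega\setminus\{x^*\}}\frac{F(x,y(x))-F(z^*)}{\|x-x^*\|^2}\in[-\infty,+\infty],
\]
with $\kappa=+\infty$ if $x^*$ is isolated in $\Omega$. A bi-local solution has $\kappa\ge0$. Moreover, $\kappa>0$ if and only if there is $\gamma>0$ with
\begin{equation}\label{eq:growth}
F(x,y(x))\ge F(z^*)+\gamma\|x-x^*\|^2\qquad\text{for all $x\in\Omega$ near $x^*$}.
\end{equation}
Our upper level constraint qualification is the following error bound, where $\ell\ge1$ is an integer:
\[
({\rm EB}_\ell)\qquad d(x,\Omega)\le C\rho(x,y(x))^{1/\ell}\qquad\text{for all $x$ near $x^*$}.
\]
Condition $({\rm EB}_1)$ is the metric subregularity used in \cite{LXZ25}, and it follows from the MFCQ for (SP) used in \cite{LXZ23}. It also holds if $G$ and $H$ are absent, or if they depend only on $x$ and are affine or satisfy MFCQ.

Two programs with the same reference point form an \emph{opposite pair} if $\kappa>0$ for one of them, while $z^*$ is not a bi-local solution of the other. No condition based on information shared by an opposite pair can be both sufficient for bi-local optimality and necessary for quadratic growth.

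\begin{example}\label{ex:flat}
Let $\omega(x):=\exp(-1/x^2)$ for $x\in\R\setminus\{0\}$, and $\omega(0):=0$. For $j=1,2$, let $F=y_1-y_2$, with no upper level constraints, and let the lower level be
\[
\min_y\ \tfrac12(y_1+y_2-x^2)^2+\omega(x)y_j\quad{\rm s.t.}\quad y_1\ge0,\ y_2\ge0 .
\]
LICQ and SOSC hold at $z^*=0$. For $j=1$ we get $y(x)=(0,x^2)$ and $\kappa=-1$. For $j=2$ we get $y(x)=(x^2,0)$ and $\kappa=1$. This is an opposite pair with equal Taylor series. Hence strict complementarity cannot simply be deleted from the Jacobian uniqueness conditions.
\end{example}

\section{Stability of the solution mapping of the lower level problem}\label{sec:3}
In this section $f,g,h$ are $C^2$ near $z^*$. Let $M$ be the set of KKT multipliers of $(P_{x^*})$ at $y^*$, and let $I:=\{i:g_i(z^*)=0\}$. For $J\subseteq I$, let $\Gamma_J(z)$ be the family of vectors $\nabla_yh_i(z)$, $1\le i\le r$, and $\nabla_yg_i(z)$, $i\in J$.

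\begin{definition}
The \emph{strong stability conditions} are the following.
\begin{itemize}
\item[(A1)] $M\ne\emptyset$ and MFCQ holds: $\cJ_yh(z^*)$ has full row rank, and some $e$ in its kernel satisfies $\nabla_yg_i(z^*)^Te<0$ for all $i\in I$.
\item[(A2)] SSOSC holds: for every $\nu=(\mu,\xi)\in M$, we have $e^T\nabla^2_{yy}\cL(z^*,\nu)e>0$ for all $e\ne0$ such that $\cJ_yh(z^*)e=0$ and $\nabla_yg_i(z^*)^Te=0$ whenever $\xi_i>0$.
\end{itemize}
\end{definition}
Jacobian uniqueness implies both conditions. CRCQ, which we assume only where stated, means that each family $\Gamma_J(z)$, $J\subseteq I$, has constant rank near $z^*$.

Put $c:=(h,g)$ and $K:=\{0\}^r\times\R^s_-$. For $\pi=(x,a,b)$ near $\pi^*:=(x^*,0,0)$, where $b=(b_h,b_g)$, consider
\[
P(\pi)\qquad \min_y\ \varphi_\pi(y):=f(x,y)-a^Ty\quad{\rm s.t.}\quad y\in Y(x,b):=\{y:c(x,y)-b\in K\}.
\]
We use two standard consequences of MFCQ \cite{BS,Robinson}, valid for $(\pi,y)$ near $(\pi^*,y^*)$. First, MFCQ persists at feasible points, and the multipliers at KKT points are uniformly bounded. Their cluster points as $(\pi,y)\to(\pi^*,y^*)$ lie in $M$. Second,
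\begin{equation}\label{eq:rob}
d(y,Y(x,b))\le C\,d(c(x,y)-b,K).
\end{equation}

The next proposition is essentially known. See \cite{Kojima} for uniqueness, \cite{Gfrerer,MN} for H\"older estimates, and \cite{Robinson} for \eqref{eq:calm}. We give a proof because the exponents matter below.

\begin{proposition}\label{prop:stab}
Assume (A1) and (A2). There is $\varepsilon>0$ such that, for $\pi$ near $\pi^*$, problem $P(\pi)$ has exactly one KKT point $y[\pi]$ in $\B_\varepsilon(y^*)$, and this point is its only minimizer in that ball. With $y(x):=y[(x,0,0)]$, we have for $\pi,\pi'$ near $\pi^*$
\begin{align}
\|y[\pi]-y[\pi']\|&\le C\big(\|a-a'\|+\|x-x'\|^{1/2}+\|b-b'\|^{1/2}\big),\label{eq:holder}\\
\|y(x)-y^*\|&\le C\|x-x^*\|.\label{eq:calm}
\end{align}
In particular, the lower level is locally single-valued.
\end{proposition}
\begin{proof}
(i) We claim that there are $\varepsilon,\gamma_0>0$ such that, for $\pi$ near $\pi^*$, every KKT point $y\in\B_\varepsilon(y^*)$ of $P(\pi)$ satisfies
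\begin{equation}\label{eq:uqg}
\varphi_\pi(\tilde y)\ge\varphi_\pi(y)+\gamma_0\|\tilde y-y\|^2\qquad\text{for all }\tilde y\in Y(x,b)\cap\B_\varepsilon(y^*).
\end{equation}
Otherwise there are $\pi^j\to\pi^*$, KKT pairs $(y^j,\nu^j)$ and feasible points $\tilde y^j$ with $y^j,\tilde y^j\to y^*$, $t_j:=\|\tilde y^j-y^j\|>0$ and $\varphi_{\pi^j}(\tilde y^j)-\varphi_{\pi^j}(y^j)<t_j^2/j$. Along a subsequence, $\nu^j\to\nu\in M$ and $(\tilde y^j-y^j)/t_j\to e\neq0$. Put $w^j:=b_g^j-g(x^j,\tilde y^j)\ge0$. Expanding the Lagrangian of $P(\pi^j)$ at $y^j$ gives
\[
\varphi_{\pi^j}(\tilde y^j)-\varphi_{\pi^j}(y^j)=\tfrac12t_j^2\,e^T\nabla^2_{yy}\cL(z^*,\nu)e+(\xi^j)^Tw^j+o(t_j^2).
\]
Hence $e^T\nabla^2_{yy}\cL(z^*,\nu)e\le0$ and $(\xi^j)^Tw^j=O(t_j^2)$. If $\xi_i>0$, then constraint $i$ is active at $y^j$ for large $j$, and $g_i(x^j,\tilde y^j)-g_i(x^j,y^j)=-w^j_i=O(t_j^2)$. Thus $\nabla_yg_i(z^*)^Te=0$. Likewise $\cJ_yh(z^*)e=0$. This contradicts (A2).

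(ii) By \eqref{eq:uqg}, $y^*$ is the only minimizer of $P(\pi^*)$ in the ball. By \eqref{eq:rob}, $P(\pi)$ has feasible points that tend to $y^*$ as $\pi\to\pi^*$. By compactness, its minimizers in the ball exist and tend to $y^*$. For $\pi$ near $\pi^*$ they are interior to the ball and satisfy MFCQ, so they are KKT points. By \eqref{eq:uqg}, any KKT point in the ball is the only minimizer there.

(iii) Let $y=y[\pi]$, $y'=y[\pi']$ and $\Delta:=\|x-x'\|+\|b-b'\|$. By \eqref{eq:rob} and (ii), some $\tilde y\in Y(x,b)\cap\B_\varepsilon(y^*)$ satisfies $\|\tilde y-y'\|\le C\Delta$. Then \eqref{eq:uqg} gives
\[
\varphi_\pi(y')\ge\varphi_\pi(y)+\gamma_0\|y'-y\|^2-C\Delta .
\]
Exchange $\pi$ and $\pi'$ and add the two inequalities. Since $f$ is Lipschitz in $x$, we get $2\gamma_0\|y-y'\|^2\le\|a-a'\|\,\|y-y'\|+C\Delta$. This implies \eqref{eq:holder}.

(iv) If \eqref{eq:calm} fails, there are points $z^j=(x^j,y(x^j))\to z^*$ with $t_j:=\|y(x^j)-y^*\|>0$ and $x^j-x^*=o(t_j)$. Choose multipliers $\nu^j$ at $z^j$. Along a subsequence, $\nu^j\to\nu\in M$, $(y(x^j)-y^*)/t_j\to e\ne0$, and the support $J$ of $\xi^j$ is constant. The functions $h$ and $g_i$, $i\in J$, vanish at $z^j$ and at $z^*$, so $e$ is orthogonal to $\Gamma_J(z^*)$. Since $\xi$ is also supported in $J$, the vector $e$ is orthogonal to $\nabla_y\cL(z^*,\nu^j)=\cJ_yc(z^*)^T(\nu^j-\nu)$. Therefore
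\[
0=t_j^{-1}e^T\big(\nabla_y\cL(z^j,\nu^j)-\nabla_y\cL(z^*,\nu^j)\big)\to e^T\nabla^2_{yy}\cL(z^*,\nu)e,
\]
which contradicts (A2).
\end{proof}

\begin{lemma}\label{lem:res}
Assume (A1) and (A2). If $u=(x,y,\nu)$ has $(x,y)$ close enough to $z^*$, and $\nabla_y\cL(u)$ and $R(u)$ small enough, then
\begin{equation}\label{eq:res}
\|y-y(x)\|\le C\big(\|\nabla_y\cL(u)\|+\|R(u)\|^{1/2}\big).
\end{equation}
If CRCQ also holds, the exponents $1/2$ in \eqref{eq:holder} and \eqref{eq:res} can be replaced by $1$.
\end{lemma}
\begin{proof}
Put $b:=R(u)$, $\xi':=\xi+b_g$ and $a:=\nabla_y\cL(u)+\cJ_yg(z)^Tb_g$. Then $h(z)-b_h=0$, $\max\{g(z)-b_g,-\xi'\}=0$ and $\nabla_y\cL(z,\mu,\xi')=a$. So $y=y[(x,a,b)]$, and \eqref{eq:holder} gives \eqref{eq:res}.

Ralph and Dempe \cite{RD} proved that the local solution of a $C^2$ parametric program satisfying MFCQ, SSOSC and CRCQ is piecewise $C^1$, and hence locally Lipschitz. Their theorem applies to $P(\pi)$, because the constraint gradients do not depend on $(a,b)$. This proves the last statement.
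\end{proof}

\begin{example}\label{ex:block}
Let $\alpha(x)$ and $\beta(x)$ be polynomials vanishing at $x^*=0$. The \emph{block} $(\alpha,\beta)$ is the convex quadratic program
\[
\min_{v,w}\ \tfrac12v^2+w\quad{\rm s.t.}\quad -w\le0,\quad \beta(x)-\alpha(x)v-w\le0 .
\]
Its unique solution has $w=\max\{0,\beta-\alpha v\}$ and
\begin{equation}\label{eq:block}
v=\alpha\,\Pi_{[0,1]}(\beta/\alpha^2)\quad\text{if }\alpha\ne0,\qquad v=0\quad\text{if }\alpha=0 .
\end{equation}
At the origin both constraint gradients equal $(0,-1)$, the multipliers satisfy $\xi_1+\xi_2=1$, and $\nabla^2_{yy}\cL={\rm Diag}(1,0)$. So (A1) and (A2) hold. They also hold for any separable lower level made of blocks and of free variables $v_0$ with objective $\frac12v_0^2-\alpha(x)v_0$. The block $(x_1,x_2)$ shows that the exponent $1/2$ in \eqref{eq:holder} is exact, since $v$ moves from $0$ to $x_1$ as $x_2$ moves from $0$ to $x_1^2$.
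\end{example}

\section{Optimality conditions and their sharpness}\label{sec:4}
Section \ref{sec:41} relates the three problems, and Section \ref{sec:42} contains the main theorems. Section \ref{sec:43} gives the multiplier form under CRCQ. Section \ref{sec:44} shows what cannot be improved.

\subsection{The equivalence of (SP) and (FP)}\label{sec:41}
The equivalence in \cite[Theorem 4.1]{LXZ23} survives if all multipliers are taken into account. The argument is the one used by Dempe and Dutta \cite{DD} for convex lower levels.

\begin{proposition}
Under (A1) and (A2), the following are equivalent: (i) $z^*$ is a bi-local solution of (BP); (ii) $x^*$ is a local solution of (SP); (iii) $(z^*,\nu)$ is a local solution of (FP) for every $\nu\in M$.
\end{proposition}
\begin{proof}
Lemma \ref{lem:biloc} gives (i)$\Leftrightarrow$(ii). A feasible point of (FP) with $z$ near $z^*$ has $y=y(x)$, so (ii) implies (iii). If (ii) fails, take $x^j\to x^*$ in $\Omega$ with $F(x^j,y(x^j))<F(z^*)$. The corresponding multipliers have a cluster point $\nu\in M$, and (iii) fails at $\nu$.
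\end{proof}

\subsection{Optimality conditions}\label{sec:42}
Fix an integer $\ell\ge1$ and put
\[
\sigma:=2\quad\text{if $G$ and $H$ do not depend on $y$},\qquad \sigma:=4\ell\quad\text{otherwise}.
\]
The smoothness assumption is
\begin{itemize}
\item[(A3)] Near $z^*$, $F$ is $C^2$, $G$ and $H$ are $C^{4\ell}$, $f$ is $C^{\sigma+1}$, and $g$ and $h$ are $C^{2\sigma}$.
\end{itemize}

\begin{definition}
A \emph{test arc of order $k\ge1$} is a polynomial curve $t\mapsto u^t=(x^t,y^t,\nu^t)$ of degree at most $8\ell k$ such that
\[
z^t:=(x^t,y^t)=z^*+\sum_{j\ge k}t^jd^{(j)},\qquad d^{(k)}_x\ne0,
\]
and such that, as $t\downarrow0$,
\begin{equation}\label{eq:arc}
\rho(z^t)=o(t^{4\ell k}),\qquad \nabla_y\cL(u^t)=o(t^{\sigma k}),\qquad R(u^t)=o(t^{2\sigma k}).
\end{equation}
If the numbers $\nabla F(z^*)^Td^{(j)}$, $k\le j<2k$, all vanish, the \emph{value} of the arc is
\[
V:=\frac{\nabla F(z^*)^Td^{(2k)}+\frac12(d^{(k)})^T\nabla^2F(z^*)d^{(k)}}{\|d^{(k)}_x\|^2}.
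\]
Otherwise $V:=+\infty$ or $V:=-\infty$, according to the sign of the first nonzero one.
\end{definition}

By Taylor's formula,
\begin{equation}\label{eq:V}
V=\lim_{t\downarrow0}\frac{F(z^t)-F(z^*)}{\|x^t-x^*\|^2}.
\end{equation}

Condition \eqref{eq:arc} is a finite algebraic system. Since $z^t-z^*=O(t^k)$, a $C^j$ function of $z$ can be expanded along the arc up to $o(t^{jk})$, using only its Taylor polynomial of degree $j$ at $z^*$. Write $[\theta]_j$ for the vector of coefficients of $1,t,\dots,t^j$ in the expansion of $\theta(u^t)$, and order such vectors lexicographically. Then \eqref{eq:arc} says that, for all $i$,
\begin{equation}\label{eq:alg}
\begin{gathered}
{}[H_i]_{4\ell k}=0,\qquad [G_i]_{4\ell k}\le_{\rm lex}0,\qquad [\partial\cL/\partial y_i]_{\sigma k}=0,\\
[h_i]_{2\sigma k}=0,\qquad \max\nolimits_{\rm lex}\big\{[g_i]_{2\sigma k},-[\xi_i]_{2\sigma k}\big\}=0 .
\end{gathered}
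\end{equation}
The unknowns are the coefficients of the arc, and the data are the derivatives at $z^*$ up to the orders in (A3). Neither $y(\cdot)$ nor the value function appears.

\begin{theorem}[Second-order Necessary Optimality Conditions]\label{thm:nec}
Assume (A1)--(A3) and $({\rm EB}_\ell)$. Then every test arc has value $V\ge\kappa$. In particular, if $z^*$ is a bi-local solution of (BP), then $V\ge0$ for every test arc.
\end{theorem}
\begin{proof}
Let $u^t$ be a test arc of order $k$. By \eqref{eq:res} and \eqref{eq:arc},
\begin{equation}\label{eq:shadow0}
y^t-y(x^t)=o(t^{\sigma k}).
\end{equation}
Either $\rho$ does not depend on $y$, or $\sigma=4\ell$. As $\rho$ is locally Lipschitz, in both cases $\rho(x^t,y(x^t))=o(t^{4\ell k})$. By $({\rm EB}_\ell)$ there are points $\hat x^t\in\Omega$ with $\hat x^t-x^t=o(t^{4k})$. By \eqref{eq:holder}, $y(\hat x^t)-y(x^t)=o(t^{2k})$. Together with \eqref{eq:shadow0} and $\sigma\ge2$, this gives
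\begin{equation}\label{eq:shadow}
\hat x^t=x^t+o(t^{4k}),\qquad F(\hat x^t,y(\hat x^t))=F(z^t)+o(t^{2k}).
\end{equation}
Both $\|\hat x^t-x^*\|$ and $\|x^t-x^*\|$ equal $(\|d^{(k)}_x\|+o(1))t^k$. Hence, by \eqref{eq:V}, the quotient defining $\kappa$ tends to $V$ along $\hat x^t$.
\end{proof}

For sufficiency we must turn an arbitrary feasible sequence into an arc of bounded order.

\begin{lemma}\label{lem:curve}
There is an absolute constant $C_0$ with the following property. Let $Z\subseteq\R^D$ be defined by a Boolean combination of sign conditions on polynomials of degree at most $N$, and let $w^*$ lie in the closure of $Z$. Suppose that a coordinate $\tau$ is positive on $Z$ and zero at $w^*$. Then there is a real analytic curve $w(t)$ with $w(0)=w^*$, $w(t)\in Z$ for small $t>0$, and $\tau(t)=t^k$, where $1\le k\le(C_0N)^{4D+3}$.
\end{lemma}
\begin{proof}
Basu and Roy \cite{BR} proved that there is a continuous semialgebraic path that starts at $w^*$, then stays in $Z$, and has a Zariski closure of degree at most $(C_0N)^{4D+3}$. Near its start, $\tau$ is strictly increasing along the path, so we can use $\tau$ as the parameter. The coordinates are then convergent Puiseux series in $\tau$ with nonnegative exponents. Let $k$ be the least common denominator of the exponents, and put $\tau=t^k$. This gives an analytic curve $w(t)$.

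By the minimality of $k$, the $k$ points $w(\zeta t)$, with $\zeta\in\mathbb{C}$ and $\zeta^k=1$, are distinct for small $t>0$. By analytic continuation they lie on the irreducible component of the Zariski closure that contains the curve. They also lie on the hyperplane $\{\tau=t^k\}$, which does not contain that component. By B\'ezout's theorem, $k$ is at most the degree.
\end{proof}

Put
\[
k_0:=(9C_0\ell)^{4(n+m+r+s)+11}.
\]

\begin{theorem}[Second-order Sufficient Optimality Conditions]\label{thm:suf}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] If every test arc of order at most $k_0$ has $V>0$, then the growth condition \eqref{eq:growth} holds, and $z^*$ is a bi-local solution of (BP).
\item[(ii)] If $({\rm EB}_\ell)$ holds, then the condition in (i) is also necessary for \eqref{eq:growth}. More precisely, with $\min\emptyset=+\infty$,
\begin{equation}\label{eq:formula}
\kappa=\min\{V:\ V\text{ is the value of a test arc of order at most }k_0\}.
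\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
We show, without $({\rm EB}_\ell)$, that if $\kappa<+\infty$, then some test arc of order at most $k_0$ has $V=\kappa$. This gives (i), and together with Theorem \ref{thm:nec} it gives (ii).

Take $x^j\to x^*$ in $\Omega\setminus\{x^*\}$ along which the quotient defining $\kappa$ tends to $\kappa$. Put $\tau_j:=\|x^j-x^*\|$, and choose multipliers $\nu^j$ so that $u^j:=(x^j,y(x^j),\nu^j)$ is feasible for (FP). Along a subsequence, $\nu^j\to\nu^*\in M$. By \eqref{eq:calm} there is a constant $C_1$ with $\|y(x^j)-y^*\|\le C_1\tau_j$.

Let a tilde denote the Taylor polynomial at $z^*$ of the degree named in (A3). Form $\tilde\cL$ and $\tilde R$ from $\tilde f,\tilde g,\tilde h$. For bounded $\nu$ and $\|z-z^*\|=O(\tau)$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\begin{gathered}
F-\tilde F=o(\tau^2),\qquad (H,G)-(\tilde H,\tilde G)=o(\tau^{4\ell}),\\
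\nabla_y\cL-\nabla_y\tilde\cL=o(\tau^{\sigma}),\qquad R-\tilde R=o(\tau^{2\sigma}).
\end{gathered}
\end{equation}
The third estimate uses $2\sigma-1\ge\sigma$. Let $Z$ be the set of all $(u,\theta,\tau)$ with $\theta>0$, $\tau>0$,
\begin{gather*}
\|x-x^*\|^2=\tau^2,\qquad \|y-y^*\|^2\le C_1^2\tau^2,\\
\|\tilde H(z)\|_\infty\le\theta\tau^{4\ell},\qquad \tilde G_i(z)\le\theta\tau^{4\ell}\quad(1\le i\le q),\\
\|\nabla_y\tilde\cL(u)\|_\infty\le\theta\tau^\sigma,\qquad\|\tilde R(u)\|_\infty\le\theta\tau^{2\sigma},
\end{gather*}
and
\[
\begin{cases}
|\tilde F(z)-F(z^*)-\kappa\tau^2|\le\theta\tau^2&\text{if $\kappa$ is finite},\\
\theta\big(\tilde F(z)-F(z^*)\big)\le-\tau^2&\text{if }\kappa=-\infty .
\end{cases}
\]
This set is defined by sign conditions on polynomials of degree at most $8\ell+1\le9\ell$ in $n+m+r+s+2$ variables. By \eqref{eq:taylor} there are $\theta_j\to0$ with $(u^j,\theta_j,\tau_j)\in Z$ for large $j$. So $(z^*,\nu^*,0,0)$ lies in the closure of $Z$.

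Lemma \ref{lem:curve} gives an analytic curve $(u^t,\theta(t),t^k)$, with $k\le k_0$, that starts at this point and lies in $Z$ for small $t>0$. Then $\|x^t-x^*\|=t^k$ and $y^t-y^*=O(t^k)$. Hence the expansion of $z^t-z^*$ begins with a term $t^kd^{(k)}$, and $d_x^{(k)}\ne0$. Since $\theta(t)\to0$, the definition of $Z$ and \eqref{eq:taylor} show that \eqref{eq:arc} holds and that the limit in \eqref{eq:V} is $\kappa$.

Finally, delete the terms of degree greater than $8\ell k$ from $u^t$. This changes $u^t$ by $O(t^{8\ell k+1})$. The functions $F$, $\rho$, $\nabla_y\cL$ and $R$ are locally Lipschitz, so \eqref{eq:arc} and the limit are preserved. The result is a test arc with $V=\kappa$.
\end{proof}

\begin{remark}
(a) By \eqref{eq:alg} and the Tarski--Seidenberg theorem, the sign of the right side of \eqref{eq:formula} is decided by the signs of finitely many polynomials in the derivatives at $z^*$. These polynomials depend only on the dimensions, $\ell$ and $\sigma$.

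(b) For real analytic data satisfying (A1) and (A2), condition $({\rm EB}_\ell)$ always holds for some $\ell$. Indeed, the graph of $y(\cdot)$ over a small ball $X$ is the projection of a compact semianalytic set of KKT pairs. So $d(x,\Omega)$ and $\rho(x,y(x))$ are continuous subanalytic functions on $X$ with the same zeros, and the \L ojasiewicz inequality \cite[Theorem 6.4]{BM} bounds a power of the first by a multiple of the second.
\end{remark}

\begin{example}
Let $n=1$, let the lower level be the block $(x^2,x^4)$, and let $F=2v-x^2$, with no upper level constraints. CRCQ fails, and $\sigma=2$. We apply Theorem \ref{thm:suf} without solving the lower level. Along a test arc,
\[
v=x^2\xi_2+o(t^{2k}),\qquad \xi_1+\xi_2=1+o(1),\qquad x^4-x^2v-w\le o(t^{4k}).
\]
If $\xi_1=0$ at $t=0$, the first two relations give $v=x^2+o(t^{2k})$. If $\xi_1>0$ at $t=0$, complementarity gives $w=o(t^{4k})$, and the third relation gives $v\ge x^2+o(t^{2k})$. Thus $V\ge1$ for every test arc, and the origin is a bi-local solution with quadratic growth.
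\end{example}

\subsection{The multiplier form under the constant rank condition}\label{sec:43}
We use the decomposition into smooth pieces from \cite{LPR}, but impose no constraint qualification on the individual pieces. Let $\mathcal A$ be the family of sets $J\subseteq I$ such that $\Gamma_J(z^*)$ is linearly independent and some $\nu^J\in M$ has $\xi^J$ supported in $J$. This $\nu^J$ is unique. The point $u^J:=(z^*,\nu^J)$ is feasible for the nonlinear program
\begin{align*}
(FP_J)\qquad\min_u\ F(z)\quad{\rm s.t.}\quad &H(z)=0,\quad G(z)\le0,\quad \nabla_y\cL(u)=0,\quad h(z)=0,\\
&g_i(z)=0\le\xi_i\quad(i\in J),\qquad g_i(z)\le0=\xi_i\quad(i\notin J).
\end{align*}
Let $L_J$ be its Lagrangian and $\Lambda_J$ its set of KKT multipliers at $u^J$. Let $\mathcal C_J$ be its critical cone at $u^J$, that is, the set of $d=(d_x,d_y,d_\nu)$ that satisfy the linearized active constraints and $\nabla F^Td\le0$. Here $F$ is viewed as a function of $u$, and derivatives are taken at $u^J$.

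\begin{theorem}\label{thm:crcq}
Let $F,G,H$ be $C^2$ and $f,g,h$ be $C^3$ near $z^*$. Assume (A1), (A2), CRCQ and $({\rm EB}_1)$. If $\Lambda_J=\emptyset$ for some $J\in\mathcal A$, then $\kappa=-\infty$. Otherwise
\begin{equation}\label{eq:mult}
2\kappa=\min_{J\in\mathcal A}\ \min_{d\in\mathcal C_J,\ \|d_x\|=1}\ \sup_{\lambda\in\Lambda_J}d^T\nabla^2_{uu}L_J(u^J,\lambda)d .
\end{equation}
Thus, at a bi-local solution, every $\Lambda_J$ is nonempty and the supremum is nonnegative on $\mathcal C_J$. The growth condition \eqref{eq:growth} holds if and only if every $\Lambda_J$ is nonempty and the supremum is positive on $\mathcal C_J\setminus\{0\}$.
\end{theorem}
\begin{proof}
(i) Let $d$ satisfy the linearized constraints of $(FP_J)$, with $d_x=0$. Then $d_y$ is orthogonal to $\Gamma_J(z^*)$, $d_\xi$ is supported in $J$, and $\nabla^2_{yy}\cL(u^J)d_y+\cJ_yc(z^*)^Td_\nu=0$. Multiplying by $d_y^T$ and using (A2) gives $d_y=0$. Linear independence then gives $d_\nu=0$. So every nonzero linearized direction has $d_x\ne0$, and the last two assertions follow from the first two.

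(ii) Suppose that a curve $u^t=u^J+td+O(t^2)$ violates the constraints of $(FP_J)$ by $o(t^j)$, where $j\in\{1,2\}$. Then $\rho$, $\nabla_y\cL$ and $R$ are $o(t^j)$ along it. By the Lipschitz form of \eqref{eq:res}, $y^t-y(x^t)=o(t^j)$. By $({\rm EB}_1)$ and the Lipschitz form of \eqref{eq:holder}, there are $\hat x^t\in\Omega$ with $(\hat x^t,y(\hat x^t))=z^t+o(t^j)$.

If $\Lambda_J=\emptyset$, Farkas' lemma gives a linearized direction $d$ with $\nabla F^Td<0$. The line $u^J+td$, with $j=1$, then shows that $\kappa=-\infty$. From now on let every $\Lambda_J$ be nonempty.

(iii) Let $d\in\mathcal C_J$ with $\|d_x\|=1$. Write the constraints of $(FP_J)$ that are active at $u^J$ as $\psi_i=0$, $i\in E$, and $\psi_i\le0$, $i\in A$. Put $A(d):=\{i\in A:\nabla\psi_i^Td=0\}$. Since $d$ is critical, $\nabla F^Td=0$ and every $\lambda\in\Lambda_J$ vanishes on $A\setminus A(d)$. Consider the linear program
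\[
\inf_w\ \nabla F^Tw+d^T\nabla^2F\,d\quad{\rm s.t.}\quad \nabla\psi_i^Tw+d^T\nabla^2\psi_i\,d\ \begin{cases}=0,&i\in E,\\ \le0,&i\in A(d).\end{cases}
\]
Its dual has the nonempty feasible set $\Lambda_J$. So its value, possibly $+\infty$, equals the supremum in \eqref{eq:mult}. For a feasible $w$, apply (ii) with $j=2$ to the parabola $u^J+td+\frac12t^2w$. This shows that the objective at $w$ is at least $2\kappa$. Hence every supremum in \eqref{eq:mult} is at least $2\kappa$.

(iv) Let $\kappa<+\infty$. Take $x^j\to x^*$ in $\Omega\setminus\{x^*\}$ realizing $\kappa$, and put $z^j:=(x^j,y(x^j))$ and $t_j:=\|x^j-x^*\|$. Let $\nu^j$ be a vertex of the multiplier polytope at $z^j$. Along a subsequence, the support $J$ of $\xi^j$ is constant and $\nu^j$ converges to a point of $M$. The family $\Gamma_J(z^j)$ is linearly independent, and by CRCQ so is $\Gamma_J(z^*)$. Thus $J\in\mathcal A$, $\nu^j\to\nu^J$, and $u^j:=(z^j,\nu^j)$ is feasible for $(FP_J)$. By \eqref{eq:calm},
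\[
\cJ_yc(z^*)^T(\nu^j-\nu^J)=\nabla_y\cL(z^*,\nu^j)-\nabla_y\cL(z^j,\nu^j)=O(t_j),
\]
so $u^j-u^J=O(t_j)$. Along a further subsequence, $(u^j-u^J)/t_j\to d$ with $\|d_x\|=1$. Since $\kappa<+\infty$, we have $d\in\mathcal C_J$. For each $\lambda\in\Lambda_J$,
\[
F(z^j)-F(z^*)\ge L_J(u^j,\lambda)-L_J(u^J,\lambda)=\tfrac12t_j^2\,d^T\nabla^2_{uu}L_J(u^J,\lambda)d+o(t_j^2).
\]
So the supremum for this pair $(J,d)$ is at most $2\kappa$, which proves \eqref{eq:mult}.
\end{proof}

Under the Jacobian uniqueness conditions, $\mathcal A=\{I\}$ and $(FP_I)$ coincides with (FP) near $u^I$. Theorem \ref{thm:crcq} then gives the conditions of \cite[Theorems 4.5 and 4.6]{LXZ23}.

\subsection{Sharpness of the conditions}\label{sec:44}
We first show that the high derivatives in (A3) belong to the problem and not to the method.

\begin{proposition}\label{prop:orders}
Fix $\ell\ge1$ and either of the two cases in the definition of $\sigma$. There are three opposite pairs of polynomial programs, all satisfying (A1), (A2) and $({\rm EB}_\ell)$, whose members differ only by one monomial: of degree $\sigma+1$ in $f$, of degree $2\sigma$ in $g$, and of degree $4\ell$ in $H$, respectively.
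\end{proposition}
\begin{proof}
Let $\theta_1,\theta_2,\theta_3\in\{0,1\}$ with $\theta:=\theta_1+\theta_2+\theta_3\le1$, and let $z^*=0$.

For the case $\sigma=4\ell$, take $n=2$. The lower level consists of a free variable $v_0$ with objective $\frac12v_0^2-\theta_1x_1^{4\ell}v_0$, the block $(x_1^{4\ell},\theta_2x_1^{8\ell})$ in variables $(v_1,w_1)$, and the block $(x_1^2,x_2)$ in variables $(v_2,w_2)$. The upper level is given by
\[
F=2v_2-x_1^2,\qquad H=x_2^\ell-v_0-v_1-\theta_3x_1^{4\ell},\qquad G=-x_2 .
\]
By \eqref{eq:block}, $H(x,y(x))=x_2^\ell-\theta x_1^{4\ell}$. So $\Omega$ is the curve $x_2=\theta x_1^4$. If $x_2\ge0$, then $|x_2-\theta x_1^4|\le|H|^{1/\ell}$. If $x_2<0$, then $\theta x_1^4\le|H|^{1/\ell}+|x_2|$, and hence $|x_2-\theta x_1^4|\le|H|^{1/\ell}+2G$. Thus $({\rm EB}_\ell)$ holds. On $\Omega$, formula \eqref{eq:block} gives $v_2=\theta x_1^2$, so $\kappa=2\theta-1$. Changing any one $\theta_i$ from $0$ to $1$ changes $\kappa$ from $-1$ to $1$.

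For the case $\sigma=2$, the pair for $H$ is obtained by deleting $v_0$ and the first block. For $f$ and $g$, take $n=1$ and no upper level constraints. Use a free variable with objective $\frac12v_0^2-\theta_1x^2v_0$, the block $(x^2,\theta_2x^4)$ in variables $(v_1,w_1)$, and $F=2(v_0+v_1)-x^2$. Then $\kappa=2(\theta_1+\theta_2)-1$.
\end{proof}

Next, the exponential dependence of $k_0$ on the dimension cannot be avoided.

\begin{proposition}\label{prop:arcs}
For each $n\ge2$ there is a polynomial program with $m=s=4(n-1)$ and $r=0$, satisfying (A1), (A2) and $({\rm EB}_1)$, such that $z^*$ is not a bi-local solution, although every test arc of order less than $2^{n-1}$ has $V>0$.
\end{proposition}
\begin{proof}
Let $z^*=0$, $\beta_2:=x_2^2-x_1^3$, and $\beta_i:=x_i^2-x_1x_{i-1}$ for $3\le i\le n$. The lower level consists of the blocks $(x_1,\pm\beta_i)$ in variables $(v_i^\pm,w_i^\pm)$, for $2\le i\le n$. The only upper level constraint is $x_1\ge0$, and $F:=\sum_{i\ge2}(v_i^++v_i^-+x_i^2)-\frac12x_1^2$. By \eqref{eq:block}, on $\Omega$ we have
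\begin{equation}\label{eq:horn}
F(x,y(x))=\sum_{i\ge2}\Big(\min\{x_1,|\beta_i(x)|/x_1\}+x_i^2\Big)-\tfrac12x_1^2,
\end{equation}
where the minimum is read as $0$ if $x_1=0$. All $\beta_i$ vanish on the curve $x_i=x_1^{1+2^{1-i}}$, $i\ge2$. Along it $F=-\frac12x_1^2+o(x_1^2)$, so $z^*$ is not a bi-local solution.

Now take a test arc of order $k$ with $V\le0$, and points $\hat x^t\in\Omega$ as in \eqref{eq:shadow}. At $\hat x^t$, the expression \eqref{eq:horn} is at most $o(t^{2k})$. Hence $\sum_{i\ge2}(\hat x^t_i)^2\le\frac12(\hat x_1^t)^2+o(t^{2k})$, and so the first coordinate of $d^{(k)}_x$ is positive. Using \eqref{eq:horn} again, we get $|\beta_i(\hat x^t)|\le(\frac12+o(1))(\hat x^t_1)^3$. By \eqref{eq:shadow},
\[
|\beta_i(x^t)|\le\tfrac23(x_1^t)^3\qquad\text{for small }t>0 .
\]
Let $\ord$ denote the order of vanishing at $t=0$. We have $\ord x_1^t=k$, and the inequality for $i=2$ gives $\ord x_2^t=3k/2$. Suppose that $i\ge3$ and $\ord x_{i-1}^t=k(1+2^{2-i})$. Then $\ord(x_1^tx_{i-1}^t)<3k$, so the inequality for $i$ forces $2\ord x_i^t=\ord(x_1^tx_{i-1}^t)$. By induction, $\ord x_n^t=k(1+2^{1-n})$. This number is an integer, so $2^{n-1}$ divides $k$.
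\end{proof}

The same argument shows that \eqref{eq:horn} grows at least quadratically along every feasible parabola with nonzero initial velocity. So, already for $n=2$, parabolic conditions of the kind used in \cite{LXZ25} are no longer sufficient once CRCQ is dropped.

Finally we turn to the lower level assumptions. MFCQ cannot be omitted. To see this, take $F=-x^2$, $f=y^2$ and the lower level constraints $\theta\omega(x)\le y\le0$, with $\omega$ from Example \ref{ex:flat}. The origin is not a bi-local solution for $\theta=0$, but it is the only feasible point for $\theta=1$. Under MFCQ, the next theorem shows that the obstruction of Example \ref{ex:flat} arises whenever SSOSC fails.

\begin{theorem}\label{thm:converse}
Let $y^*$ be a strict local minimizer of a polynomial program
\[
(P^\circ)\qquad\min f^\circ(y)\quad{\rm s.t.}\quad h^\circ(y)=0,\quad g^\circ(y)\le0
\]
at which (A1) holds and (A2) fails. Then there is an opposite pair of $C^\infty$ bilevel programs, with $n=1$ and $x^*=0$, whose data have the same Taylor series at $z^*$. In both programs, $(P_{x^*})$ is $(P^\circ)$, the lower level is locally single-valued, and $({\rm EB}_\ell)$ holds for some $\ell$.
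\end{theorem}
\begin{proof}
We may assume $y^*=0$ and $f^\circ(0)=0$. Choose $\varepsilon>0$ such that $0$ is the only minimizer of $(P^\circ)$ in $\B_\varepsilon(0)$. Let $\cL^\circ$ be the Lagrangian of $(P^\circ)$.

(i) We first destroy minimality by a small perturbation. Let $\bar\nu\in M$ and $e\ne0$ violate (A2). The affine function $\nu\mapsto e^T\nabla^2_{yy}\cL^\circ(0,\nu)e$ attains its minimum over the face $\{\nu\in M:\xi_i=0\text{ whenever }\bar\xi_i=0\}$ at a vertex. That vertex and $e$ also violate (A2). So we may assume that $\bar\nu$ is a vertex of $M$. If $J$ is the support of $\bar\xi$, then $\Gamma_J$ is linearly independent at $0$. For $t\in[0,1]$ put $f_t(y):=f^\circ(y)-t\|y\|^2$ and
\[
Y_t:=\{y\in\B_\varepsilon(0):\ h^\circ(y)=0,\ \ g_i^\circ(y)\le0\ (i\in J),\ \ g^\circ_i(y)\le t\ (i\notin J)\}.
\]
Let $t>0$. At $0$, the problem of minimizing $f_t$ on $Y_t$ has active set $J$, satisfies LICQ, and has the multiplier $\bar\nu$. The critical direction $e$ violates the second-order necessary condition. Hence $0$ does not minimize $f_t$ on $Y_t$.

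On the other hand, $f^\circ\ge\cL^\circ(\cdot,\bar\nu)$ on $Y_t$, and $\cL^\circ(\cdot,\bar\nu)$ vanishes at $0$ together with its gradient. So there is $C_2>0$, independent of $t$, with $f_t(y)\ge-C_2\|y\|^2$ on $Y_t$.

(ii) We next find a small tilt with two minimizers. For $t>0$, let
\[
\psi_t(a):=\max_{y\in Y_t}\{a^Ty-f_t(y)\},
\]
and let $A_t(a)$ be the set of maximizers. The function $\psi_t$ is convex, finite and nonnegative, and $\partial\psi_t(a)={\rm conv}\,A_t(a)$. Let $a_t$ minimize $\psi_t(a)+\|a\|^2/(4C_2)$. Then $\bar y:=-a_t/(2C_2)$ lies in ${\rm conv}\,A_t(a_t)$. If $A_t(a_t)$ were a singleton, it would equal $\{\bar y\}$, and
\[
0\le\psi_t(a_t)=-2C_2\|\bar y\|^2-f_t(\bar y)\le-C_2\|\bar y\|^2 .
\]
This would give $\bar y=a_t=0$ and $0\in A_t(0)$, contrary to (i). So $A_t(a_t)$ contains at least two points.

As $t\downarrow0$, the compact sets $Y_t$ decrease to $Y_0$. Therefore $\|a_t\|^2/(4C_2)\le\psi_t(0)\to0$. Points of $A_t(a_t)$ satisfy $f_t(y)\le a_t^Ty$. Their cluster points thus lie in $Y_0$ and satisfy $f^\circ\le0$, so they equal $0$.

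(iii) It follows that the origin lies in the closure of the semialgebraic set
\[
\{(t,a,y^1,y^2):\ 0<t\le1,\ \ y^1,y^2\in A_t(a),\ \ y^1\ne y^2\}.
\]
Apply Lemma \ref{lem:curve}, and substitute $x^2$ for the curve parameter. We obtain analytic functions $t(x),a(x),y^1(x),y^2(x)$ that vanish at $0$ and take values in this set for small $x\ne0$. For $j=1,2$, let the lower level of the $j$th program be
\begin{gather*}
\min_y\ f^\circ(y)-t(x)\|y\|^2-a(x)^Ty+\omega(x)\|y-y^j(x)\|^2\\
{\rm s.t.}\quad h^\circ(y)=0,\quad g_i^\circ(y)\le0\ \ (i\in J),\quad g_i^\circ(y)\le t(x)\ \ (i\notin J).
\end{gather*}
Then $S_\varepsilon(x)=\{y^j(x)\}$ for small $x$. In both programs take $F:=-x^2$ and $H:=y-y^1(x)$. All derivatives of $\omega$ vanish at $0$, so the Taylor series agree.

For $j=1$, the set $\Omega$ is a neighborhood of $0$. So $({\rm EB}_\ell)$ holds for every $\ell$, and $\kappa=-1$. For $j=2$, analyticity gives $\rho(x,y(x))=\|y^2(x)-y^1(x)\|\ge|x|^\ell$ for some $\ell$ and all small $x$. So $0$ is isolated in $\Omega$, $({\rm EB}_\ell)$ holds, and $\kappa=+\infty$.
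\end{proof}

\section{Conclusions}\label{sec:5}
Strong stability of the lower level problem, together with an error bound for the upper level constraints, is enough for no-gap second-order conditions stated in derivatives of the data. Linear independence, strict complementarity and constant rank are not needed. The price is the use of higher derivatives and of arcs of high order, and we have shown that both are unavoidable. Under MFCQ, the strong second-order condition marks the limit of any such theory. The general test is finite, but we do not claim that it is efficient. We have also not extended the convergence rate of the augmented Lagrangian method in \cite{LXZ23} to this setting.

\begin{thebibliography}{99}\small
\bibitem{BR} S. Basu and M.-F. Roy, Quantitative curve selection lemma, Math. Z. 300 (2022); arXiv:1803.00505.
\bibitem{BGYZZ} M. Benko, H. Gfrerer, J. J. Ye, J. Zhang and J. Zhou, Second-order optimality conditions for optimization problems with generalized equation constraints, arXiv:2604.25044 (2026).
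\bibitem{BZ} A. Ben-Tal and J. Zowe, A unified theory of first and second order conditions for extremum problems in topological vector spaces, Math. Programming Stud. 19 (1982), 39--76.
\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, Publ. Math. IH\'ES 67 (1988), 5--42.
\bibitem{BS} J. F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, 2000.
\bibitem{CGT} C. Cartis, N. I. M. Gould and Ph. L. Toint, Optimality of orders one to three and beyond: characterization and evaluation complexity in constrained nonconvex optimization, arXiv:1705.07285 (2017).
\bibitem{Dempe} S. Dempe, Foundations of Bilevel Programming, Kluwer, 2002.
\bibitem{DD} S. Dempe and J. Dutta, Is bilevel programming a special case of a mathematical program with complementarity constraints?, Math. Program. 131 (2012), 37--48.
\bibitem{FL} J. E. Falk and J. Liu, On bilevel programming, Part I: general nonlinear cases, Math. Program. 70 (1995), 47--72.
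\bibitem{Gfrerer} H. Gfrerer, H\"older continuity of solutions of perturbed optimization problems under Mangasarian--Fromovitz constraint qualification, in: Parametric Optimization and Related Topics, Akademie-Verlag, 1987.
\bibitem{GM} H. Gfrerer and B. S. Mordukhovich, Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions, SIAM J. Optim. 25 (2015), 2081--2119.
\bibitem{JNJ} C. Jin, P. Netrapalli and M. I. Jordan, What is local optimality in nonconvex-nonconcave minimax optimization?, Proc. ICML, 2020.
\bibitem{KK} D. Klatte and B. Kummer, Strong Lipschitz stability of stationary solutions for nonlinear programs and variational inequalities, SIAM J. Optim. 16 (2005), 96--119.
\bibitem{Kojima} M. Kojima, Strongly stable stationary solutions in nonlinear programs, in: Analysis and Computation of Fixed Points, Academic Press, 1980, 93--138.
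\bibitem{Kuo} T.-C. Kuo, Characterizations of $v$-sufficiency of jets, Topology 11 (1972), 115--131.
\bibitem{LXZ23} X. Liu, M. Xu and L. Zhang, Second-order optimality conditions for bilevel programs, arXiv:2307.11427 (2023).
\bibitem{LXZ25} X. Liu, M. Xu and L. Zhang, Second-order optimality conditions for nonsmooth constrained optimization with applications to bilevel programming, arXiv:2511.02439 (2025).
\bibitem{LPR} Z.-Q. Luo, J.-S. Pang and D. Ralph, Mathematical Programs with Equilibrium Constraints, Cambridge University Press, 1996.
\bibitem{MZ} P. Mehlitz and A. B. Zemkoho, Sufficient optimality conditions in bilevel programming, Math. Oper. Res. 46 (2021), 1573--1598.
\bibitem{MN} B. S. Mordukhovich and T. T. A. Nghia, Full Lipschitzian and H\"olderian stability in optimization with applications to mathematical programming and optimal control, SIAM J. Optim. 24 (2014), 1344--1381.
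\bibitem{RD} D. Ralph and S. Dempe, Directional derivatives of the solution of a parametric nonlinear program, Math. Program. 70 (1995), 159--172.
\bibitem{Robinson} S. M. Robinson, Generalized equations and their solutions, Part II: applications to nonlinear programming, Math. Programming Stud. 19 (1982), 200--221.
\end{thebibliography}

\end{document}
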